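# Under Gradient Noise, Channel Normalization Learns Every Frequency Only up to Depth Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel normalization is used to keep the gradients of deep convolutional networks from vanishing. We ask whether it does so at every frequency when the gradients are noisy, and answer this for the single-channel linear network of Dai and Heckel with full-length filters. Under an explicit stepsize bound, the normalized output converges almost surely to the direction of the target restricted to a random set of frequencies. With constant stepsize and at most four layers, this set almost surely contains all frequencies. With five or more layers, every nonempty set occurs, however small the noise. For stepsizes proportional to $t^{-\alpha}$ with $0\le\alpha<1/2$, the critical depth is exactly $4(1-\alpha)/(1-2\alpha)$. From a Gaussian initialization and for any fixed stepsize, a network of depth $d$ stays at a single frequency forever with probability $1-O(\log d/\sqrt d)$. In contrast, noiseless gradient flow fits the whole target at every depth.

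## 1 Introduction

A normalization layer makes a network invariant to the scale of the preceding weights. The gradient is then orthogonal to the weights, every step increases their norm, and the effective stepsize decreases on its own. This is generally regarded as a benefit.

Building on Wu et al. [WWB18], Arora et al. [ALL19] made this benefit precise. For smooth scale-invariant losses, they showed that stochastic gradient descent (SGD) finds approximately stationary points at the same rate for all stepsizes $\eta(t+1)^{-\alpha}$ with $0\le\alpha<1/2$. Their result does not say which stationary points are found. For a single normalized linear layer and exact gradients, Cai et al. [CLS19] proved convergence to a global minimum. For deep networks, Dai and Heckel [DH19] proposed a linear convolutional network with one channel as a tractable model. Following Shamir [Sha19], they gave a lower bound, exponential in the depth, on its training time without normalization. With normalization, they computed the gradient and observed fast training, but did not analyze convergence. Recent convergence results for deep linear models [DRT26, NBRT26] concern networks without normalization.

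In this paper, we determine what the normalized network of [DH19] learns from noisy gradients. All frequencies in a channel share one denominator. Noise at the frequencies already learned inflates this denominator, which shrinks the gradients at the frequencies not yet learned. We show that the outcome depends on whether a single series converges. For constant stepsize the series is $\sum_t t^{-d/4}$, so four layers learn everything and five need not. The threshold moves with $\alpha$, although the effective stepsize is of order $t^{-1/2}$ for every $\alpha$. Thus schedules with the same guarantee in [ALL19] can differ in whether the target is ever learned.

That SGD can converge to saddle points is known. Ziyin et al. [ZLGU23] and Chen et al. [CKYG23] showed that multiplicative noise can drive weights to zero when it is strong relative to the curvature. The mechanism here is different. It is present at every positive noise level, and the weights of a missed frequency barely move. The summability criterion is closer in spirit to Rubin's criterion for monopoly in reinforced urns (see [Dav90]). To our knowledge, neither the depth threshold nor almost sure global convergence of SGD in this model was known.

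## 2 Channel normalization with noisy gradients

Let $\mathbf x\in\mathbb R^n$ be a centered input, and let $\mathbf W_1,\dots,\mathbf W_d$ be circulant matrices whose first columns are trainable filters of length $n$. If each convolution is followed by channel normalization with fixed scale and zero shift, the output is [DH19]

$$
f=a\,\frac{\mathbf W_d\cdots\mathbf W_1\mathbf x}{\|\mathbf W_d\cdots\mathbf W_1\mathbf x\|},
$$

where $a$ is a trainable scalar. The loss for a centered target $y$ is $L(w,a;y)=\frac12\|y-f\|^2$.

We take $n=2m+1$ with $m\ge2$. The mean of a filter does not affect $f$ and is never updated, so we discard it. The unitary Fourier coefficients at frequencies $1,\dots,m$, multiplied by $\sqrt2$, identify the centered vectors isometrically with $\mathbb C^m$, with inner product $\langle u,v\rangle=\operatorname{Re}\sum_j\bar u_jv_j$. Let $w_{ij}$ be the coefficient of filter $i$ at frequency $j$. Then

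$$
f=au,\qquad u=\frac z{\|z\|},\qquad z_j=x_jP_j,\qquad P_j=\prod_{i=1}^dw_{ij}.
$$

Only this form is used below, so the results also hold for images with odd side lengths.

At step $t\ge0$ the optimizer sees a noisy target $y+\xi(t)$ and performs the update

$$
w^+=w-\eta_t\nabla_wL(w,a;y+\xi),\qquad a^+=a-\beta\,\partial_aL(w,a;y+\xi).
$$

Here $\eta_t=\eta(t+1)^{-\alpha}$ with $\eta>0$ and $0\le\alpha<1/2$, and $\beta\in(0,1]$. Within a step we omit $t$ and mark the next iterate by $+$. The choice $\alpha=0$, $\beta=\eta$ is plain SGD with constant stepsize.

**Assumption 1.** *All $x_j$ and $y_j$ are nonzero. The vectors $\xi(t)\in\mathbb C^m$ are i.i.d., have mean zero, and are independent of the initialization. For some $B,\sigma>0$, we have $\|y+\xi\|\le B$, $|a_0|\le B$, and $\mathbb E\langle\xi,v\rangle^2\ge\sigma^2\|v\|^2$ for all $v$.*

Set $\rho=\langle y,u\rangle$, $q_{ij}=|w_{ij}|^2$, $P_{ij}=\prod_{l\ne i}w_{lj}$, and

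$$
r=y+\xi-\langle y+\xi,u\rangle u,\qquad e_j=\frac{\eta_ta\,r_j\bar x_j}{\|z\|},\qquad h_j=e_j\bar P_j=\eta_ta\,r_j\bar u_j.
$$

The differential of $\langle y+\xi,u\rangle$ is $\langle r,dz\rangle/\|z\|$, so the update reads

$$
w_{ij}^+=w_{ij}+e_j\bar P_{ij},\qquad a^+=a+\beta(\rho-a+\langle u,\xi\rangle). \tag{1}
$$

In particular $|a_t|\le B$ for all $t$. Taking squared moduli and using $\langle r,u\rangle=0$ gives

$$
q_{ij}^+=q_{ij}+2\operatorname{Re}h_j+|e_j|^2\prod_{l\ne i}q_{lj},\qquad \sum_j\operatorname{Re}h_j=0. \tag{2}
$$

For $i\ne l$, this implies

$$
q_{ij}^+-q_{lj}^+=(q_{ij}-q_{lj})\Big(1-|e_j|^2\prod_{k\ne i,l}q_{kj}\Big), \tag{3}
$$

which is the discrete form of the familiar balancedness law for deep linear networks [ACH18].

## 3 Isolating the effect of the noise

We measure the size of the weights by

$$
M=\sum_{j=1}^m\min_i q_{ij},
$$

and always assume $M_0>0$. Some term of this sum is at least $M/m$. Hence, with $\chi=\max_j|x_j|/\min_j|x_j|$,

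$$
\max_j|P_j|\ge(M/m)^{d/2},\qquad |e_j|\le B^2\chi\,\eta_t\,(m/M)^{d/2}. \tag{4}
$$

**Without noise:** Depth alone does not prevent learning. Consider gradient flow with $a_0=0$ and $\rho_0\ne0$, and suppose that $q_{1j},\dots,q_{dj}$ are initially distinct for each $j$. The terms in $|e_j|^2$ are absent from (2) and (3), so $M$ and all differences $q_{ij}-q_{lj}$ are conserved. Therefore $\|z\|$ is bounded above and away from zero, and each $\sum_i|P_{ij}|^2$ is bounded away from zero. It follows that, for some $c>0$,

$$
\|\nabla\rho\|^2=\sum_j|y_j-\rho u_j|^2\,\frac{|x_j|^2\sum_i|P_{ij}|^2}{\|z\|^2} \tag{5}
$$

is at least $c(\|y\|^2-\rho^2)$. Since $\dot\rho=a\|\nabla\rho\|^2$ and $\dot a=\rho-a$, the scalars $a$ and $\rho$ keep the sign of $\rho_0$, and $|a|\ge|\rho_0|(1-e^{-t})$. Thus $|\rho|$ increases to $\|y\|$, and $f\to y$.

**With noise:** The quantity $M$ is no longer conserved. It increases at every step, whatever the stepsize.

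**Lemma 1.** *Under Assumption 1, $M_{t+1}^2\ge M_t^2+2\|h(t)\|^2$. Moreover, there is a random time $T$ such that*

$$
M_t\ge\tfrac12\eta\beta\sigma^2\,t^{1/2-\alpha}\qquad\text{for all }t\ge T. \tag{6}
$$

*For every initialization, $\mathbb P(T>t)\le Cb^{-4}/t$, where $b=\beta^2\sigma^4/B^4\le1$ and $C$ is a numerical constant.*

The proof is in Appendix C. By (4), the lemma shows that $z$ never vanishes and that

$$
|e_j(t)|=O(t^{-\theta}),\qquad \theta=\alpha+\frac{d(1-2\alpha)}4.
$$

By (1), $|e_j|$ acts as the stepsize for a frequency that has not been learned yet. The bound is summable exactly when $\theta>1$, that is, when $d$ exceeds

$$
d_*=\frac{4(1-\alpha)}{1-2\alpha}.
$$

## 4 Theoretical analysis

We now show that $d_*$ is the true threshold. Let $D=\max_{i,l,j}|q_{ij}-q_{lj}|$ and $K=1+D_0/M_0$.

**Assumption 2.** *At initialization, $q_{1j},\dots,q_{dj}$ are distinct for each $j$, and $2B^2\chi\,(mK)^{d/2}\eta\le M_0$.*

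The first condition holds almost surely for Gaussian filters. The second holds for small enough $\eta$. It can also be met for any given $\eta$ by scaling up all filters, which leaves the network's output unchanged.

For $S\subseteq\{1,\dots,m\}$, let $y_S$ agree with $y$ on $S$ and vanish elsewhere.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *Almost surely, $u(t)\to\pm y_S/\|y_S\|$ for a random sign and a random nonempty set $S$.*
2. *If $d\le d_*$, then $S=\{1,\dots,m\}$ almost surely.*
3. *If $d>d_*$, then for every nonempty $S_0$ and every $\delta>0$ there is a nonempty open set of initial filters, satisfying Assumption 2, from which $\mathbb P(S=S_0)\ge1-\delta$.*

The proof is in Appendix A. Since $\beta$ is constant, the scalar $a_t$ keeps fluctuating, but by (1) and the martingale law of large numbers the running average of the outputs converges to $y_S$.

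For constant stepsize, $d_*=4$. For $d\ge5$, the theorem also gives the exact amount of stepsize decay that restores almost sure learning:

$$
\alpha\ge\frac{d-4}{2d-4}.
$$

Five layers need $\alpha\ge1/6$, and ten layers need $\alpha\ge3/8$.

Part 3 shows that failure is possible. Our second result shows that at large depth the worst failure is typical. It does not use Assumption 2.

**Theorem 2.** *Let Assumption 1 hold, let $d\ge2$, and let the filter entries be i.i.d. centered Gaussians. Set $\Lambda=\log d+|\log\eta|+|\log\beta|+|\log\sigma|$. With probability at least $1-C\Lambda/\sqrt d$, the frequency $j_*$ that maximizes $|P_j(0)|$ satisfies*

$$
\sup_{t\ge0}\,\max_{j\ne j_*}|u_j(t)|\le\frac1d,\qquad \lim_{t\to\infty}\max_{j\ne j_*}|u_j(t)|=0.
$$

*The constant $C$ depends only on $n,\chi,B,\alpha$ and the variance of the entries.*

The proof is in Appendix B. On this event the loss is at least $\frac12\sum_{j\ne j_*}(|y_j|-B/d)_+^2$ at every step, and $j_*$ does not depend on the target. The probability tends to one even if the stepsizes and the noise level are as small as $e^{-o(\sqrt d)}$.

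Theorem 2 also holds, with the same proof, for SGD on a stream of i.i.d. examples. It suffices that every input has $\max_j|x_j|/\min_j|x_j|\le\chi$, and that the targets are bounded by $B$ and have covariance at least $\sigma^2I$ given the input.

Both theorems use full-length filters, a single channel, and no weight decay. We leave open whether the threshold persists for short filters or several channels.

# Appendix

Throughout, $\mathcal F_t$ is generated by the initialization and $\xi(0),\dots,\xi(t-1)$.

## A Proof of Theorem 1

### A.1 The effective dynamics

Let $\gamma_t=\eta_t/M_t$ be the effective stepsize. It is $\mathcal F_t$-measurable and nonincreasing, and (6) gives

$$
\gamma_t\le\frac2{\beta\sigma^2\sqrt t}\qquad\text{for }t\ge T. \tag{7}
$$

Unless stated otherwise, constants depend only on $d,x,y,B,\sigma,\alpha,\beta$ and an upper bound on $K$. In particular, they do not depend on $M_0$.

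We use two lemmas, proved in Section A.5. The first controls the geometry of the iterates.

**Lemma 2.** *At every step the last factor in (3) lies in $[3/4,1]$, $q_{ij}\le KM$, and $\|z\|\asymp M^{d/2}$. Moreover,*

$$
\|u^+-u\|\le C\gamma_t,\qquad \|z^+-z\|\le C\gamma_t\|z\|,\qquad \gamma_t\ge c_0(t+1)^{-1/2},
$$

*where $c_0>0$ is deterministic and may also depend on $M_0$ and $\eta$.*

The second describes the correlation $\rho$. We remove the fluctuations of $a$ by a perturbed test function and then follow the ODE method, both standard in stochastic approximation [KY03, Ben99]. Define

$$
g_t=\eta_t\|\nabla\rho(w(t))\|^2,\qquad R_t=\rho_t+\frac{(a_t-\rho_t)g_t}\beta,\qquad \delta_t=\gamma_t^2+\frac{\eta_t-\eta_{t+1}}{M_t}.
$$

**Lemma 3.** *There are $\mathcal F_t$-measurable vectors $v_t$ with $g_t\le\|v_t\|\le C\gamma_t$ such that*

$$
R_{t+1}-R_t=\rho_tg_t+\langle v_t,\xi(t)\rangle+O(\delta_t). \tag{8}
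$$

*Let $E_t(\varepsilon)$ be the event that*

$$
\Big|\rho_{t'}-\rho_t-\sum_{s=t}^{t'-1}\rho_sg_s\Big|\le\varepsilon\Big(1+\sum_{s=t}^{t'-1}\gamma_s\Big)\qquad\text{for all }t'\ge t.
$$

*On $\{\gamma_t\le c\varepsilon\}$, we have $\mathbb P(E_t(\varepsilon)^c\mid\mathcal F_t)\le2\exp(-c\varepsilon^2/\gamma_t)$.*

By the identity (5) and the bound $q_{ij}\le KM$,

$$
g_t\ge\frac{\gamma_t}K\,\Phi(u(t)),\qquad \Phi(u)=\sum_j|y_j-\rho u_j|^2|u_j|^2. \tag{9}
$$

A unit vector $u$ satisfies $\Phi(u)=0$ exactly when $\rho u_j=y_j$ on its support. The zeros of $\Phi$ are therefore the finitely many points $\pm y_S/\|y_S\|$. Let $\mathcal V$ be the finite set consisting of $0$ and all values $\pm\|y_S\|$.

### A.2 Convergence

We start with a **barrier property**. Let $I=[p,p']\subset(0,\infty)$, with $p<p'$, be disjoint from $\mathcal V$. By (9) and compactness, there is a $\kappa>0$ such that $\rho_sg_s\ge\kappa\gamma_s$ whenever $\rho_s\in I$. Fix $\varepsilon<\min\{\kappa,(p'-p)/3\}$, and suppose that $E_t(\varepsilon)$ and $|\rho_{t+1}-\rho_t|\le\varepsilon$ hold for all $t\ge t_1$. Then, from time $t_1$ on, $\rho$ cannot pass from above $p'$ to below $p$.

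Indeed, otherwise there are $t_1<t<t'$ with $\rho_{t-1}>p'$, with $\rho_s\in I$ for $t\le s<t'$, and with $\rho_{t'}<p$. But $E_t(\varepsilon)$ gives $\rho_{t'}\ge\rho_t-\varepsilon\ge p'-2\varepsilon>p$. The same property holds for $-\rho$.

Now apply the Borel–Cantelli lemma to the events $E_t(\varepsilon)^c\cap\{\gamma_t\le2/(\beta\sigma^2\sqrt t)\}$. By Lemma 3 and (7), almost surely, for every $\varepsilon>0$ the event $E_t(\varepsilon)$ holds for all large $t$. If $\rho_t$ did not converge, it would cross some interval disjoint from $\mathcal V$ infinitely often in both directions. This contradicts the barrier property, so $\rho_t\to\rho_\infty$.

Next we show that $\rho_\infty\ne0$. In this paragraph constants may depend on $c_0$. Since $\eta_t-\eta_{t+1}\le\eta_t/(t+1)$, Lemma 2 gives $\delta_t\le C\gamma_t^2$. When $|\rho_t|$ is small, (9) gives $\|v_t\|\ge g_t\ge c\gamma_t$. Using (8), $R_t=\rho_t+O(\gamma_t)$, and the lower bound on the noise variance, we obtain

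$$
\mathbb E[R_{t+1}^2\mid\mathcal F_t]-R_t^2\ \ge\ 2\rho_t^2g_t+c\gamma_t^2-C(|\rho_t|+\gamma_t)\gamma_t^2\ \ge\ \frac{c'}{t+1}
$$

whenever $|\rho_t|+\gamma_t\le\varepsilon_0$, for a small constant $\varepsilon_0$. Fix $t_1$ and let $\tau\ge t_1$ be the first time this condition fails. Since $R_t$ is bounded, $\mathbb E\sum_{t_1\le t<\tau}(t+1)^{-1}$ is finite, so $\tau<\infty$ almost surely. This holds for every $t_1$, and $\gamma_t\to0$. Hence $\rho_\infty\ne0$.

Finally, suppose that $\Phi(u(t))\ge2\kappa>0$ for infinitely many $t$. By Lemma 2, there is an $\ell>0$ such that each large such $t$ starts an interval $[t,t')$ on which $\Phi\ge\kappa$ and $\sum_s\gamma_s\in[\ell,2\ell]$. Then (9) and $E_t(\varepsilon)$ give

$$
|\rho_{t'}-\rho_t|\ge\frac{|\rho_\infty|\kappa\ell}{2K}-\varepsilon(1+2\ell).
$$

For small $\varepsilon$ this contradicts the convergence of $\rho_t$. Thus $\Phi(u(t))\to0$. Since $\Phi$ has finitely many zeros and the increments of $u(t)$ tend to zero, $u(t)$ converges to one of them. This proves part 1.

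### A.3 No frequency is missed if $d\le d_*$

Here $\theta\le1$. We fix a sample path outside a null set, suppose that $u_j(t)\to0$ for some $j$, and derive a contradiction. Constants may now depend on the path, and all estimates are for large times. By Lemmas 1 and 2,

$$
\gamma_t\asymp t^{-1/2},\qquad \|z(t)\|\asymp t^{\theta-\alpha}.
$$

Define

$$
\Sigma_t=\sum_i|P_{ij}(t)|^2,\qquad \lambda_t=\frac{\eta_t|x_j|^2\Sigma_t}{\|z(t)\|}\asymp t^{-\theta}\Sigma_t.
$$

By Lemma 2 the numbers $q_{1j},\dots,q_{dj}$ remain distinct. At most one of them is zero, so $\Sigma_t>0$.

**Step 1: $z_j$ moves at a slowly varying speed.** We claim that

$$
z_j^+=z_j+\lambda_t\big(a\,r_j+O(\gamma_t)\big),\qquad \lambda_{t+1}=\lambda_t\big(1+O(\gamma_t)\big). \tag{10}
$$

Relabel the layers, for this step only, so that $q_{1j}$ is smallest. For $i\ge2$ we have $w_{ij}^+=w_{ij}(1+h_j/q_{ij})$, and by (4),

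$$
\frac{|h_j|}{q_{ij}}\le\frac{|e_jP_{1j}|}{|w_{ij}|}\le|e_j|(KM)^{d/2-1}\le C\gamma_t. \tag{11}
$$

Put $\zeta=h_j\sum_{i\ge2}q_{ij}^{-1}$, which is $O(\gamma_t)$. Then

$$
P_j^+=\big(P_j+e_j|P_{1j}|^2\big)\big(1+\zeta+O(\gamma_t|\zeta|)\big).
$$

Since $P_j\zeta=e_j\sum_{i\ge2}|P_{ij}|^2$, this equals $P_j+e_j\Sigma_t(1+O(\gamma_t))$. Multiplying by $x_j$ gives the first claim.

For the second, write

$$
\Sigma_t=|P_{1j}|^2\Big(1+\sum_{i\ge2}|w_{1j}/w_{ij}|^2\Big).
$$

By (11), one step multiplies $P_{1j}$ by $1+O(\gamma_t)$ and changes each ratio $w_{1j}/w_{ij}$, which has modulus at most one, by $O(\gamma_t)$. The factor $\eta_t/\|z\|$ is also multiplied by $1+O(\gamma_t)$. This proves (10).

**Step 2: $z_j$ moves in an asymptotically fixed direction.** Let $\omega=\rho_\infty y_j\ne0$. By (1) and $u_j\to0$,

$$
a_tr_j(t)=\omega+o(1)+\big[a_t\xi_j(t)+y_j\langle u(t),\xi(t)\rangle\big]-\frac{y_j}\beta(a_{t+1}-a_t).
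$$

Divide time into blocks $[t_k,t_{k+1})$, with $t_1=1$ and $t_{k+1}=t_k+\lceil t_k^{1/4}\rceil$. The bracket is a bounded martingale difference, so its block averages tend to zero almost surely, by Azuma's inequality and Borel–Cantelli. The last term telescopes. By (10), $\lambda_t=\lambda_{t_k}(1+o(1))$ uniformly for $t_k\le t\le t_{k+1}$.

Let $\ell_k$ and $\tau_k$ be the sums of $\lambda_t$ and of $t^{-\theta}$ over block $k$. We have shown that

$$
z_j(t_{k+1})-z_j(t_k)=(\omega+o(1))\,\ell_k,\qquad \ell_k\asymp\Sigma_{t_k}\tau_k\asymp\Sigma_{t_{k+1}}\tau_k. \tag{12}
$$

Since $\theta\le1$, we have $\sum_k\tau_k=\infty$.

**Step 3: $z_j$ travels an infinite distance.** Suppose that $\sum_k\ell_k<\infty$. By (10), $z_j(t)$ converges. Hence $\min_iq_{ij}$ is bounded, and so are all $q_{ij}$, because $D_t\le D_0$. We distinguish three cases.

- If $d=1$, then $\Sigma_t=1$, and (12) contradicts $\sum_k\tau_k=\infty$.
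- If $d\ge3$, then $\theta>1/2$ and $\sum_t|e_j(t)|^2<\infty$. By (3), the gaps $|q_{ij}-q_{lj}|$ stay bounded away from zero. So does $\Sigma_t$, and we get the same contradiction.
- If $d=2$, then $\theta=1/2$ and $|e_j|^2\le C/t$. By (3), $\Sigma_t\ge|q_{1j}-q_{2j}|\ge t^{-C}$, so the tails $H_k=\sum_{k'\ge k}\ell_{k'}$ are at least $t_k^{-C'}$. On the other hand, (12) gives $z_j(t_k)=z_j(\infty)-(\omega+o(1))H_k$. Thus $|z_j(t_k)|\ge cH_k$, whether or not the limit is zero. Since $\Sigma_t\ge2|P_j|$, we get $H_k-H_{k+1}=\ell_k\ge cH_k\tau_k$. Hence $H_k\le Ce^{-c\sqrt{t_k}}$, a contradiction.

**Step 4: $z_j$ outgrows the denominator.** By (12) and Step 3, $X_k=\operatorname{Re}(z_j(t_k)/\omega)$ is eventually increasing and tends to infinity. The arithmetic–geometric mean inequality gives $\Sigma_t\ge d\,|P_j(t)|^{2-2/d}$. Therefore

$$
X_{k+1}-X_k\ge c\,X_{k+1}^{2-2/d}\,\tau_k.
$$

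If $d\ge3$, the mean value theorem yields $X_k^{2/d-1}-X_{k+1}^{2/d-1}\ge c\tau_k$. The left side is summable and the right side is not.

If $d=2$, we get $X_k\ge e^{c\sqrt{t_k}}$. If $d=1$, we get $X_k\ge ct_k^{1-\theta}$, where $\theta<1/2$. Both contradict $|z_j|\le\|z\|\asymp t^{\theta-\alpha}$. This proves part 2.

### A.4 Every set of frequencies occurs if $d>d_*$

Here $\theta>1$ and $d\ge5$. By Lemma 1 we can fix $t_0$ such that $\mathbb P(T>t_0)\le\delta/2$ for every initialization.

For $j\in S_0$, let all $w^*_{ij}$ equal one $d$-th root of $y_j/x_j$. For $j\notin S_0$, let $w_{ij}^*=0$. At $w^*$ we have $u=y_{S_0}/\|y_{S_0}\|$ and $D=0$. We initialize in a neighborhood of $Nw^*$, choosing first $N$ large and then the neighborhood small, and we remove the closed null set on which $q_{ij}=q_{lj}$ for some $j$ and some $i\ne l$. Then $K\le2$, $M_0$ is as large as we wish, and Assumption 2 holds.

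We first show that no frequency is gained. On $\{T\le t_0\}$, the bounds (4) and (6) give $\sum_t|e_j(t)|\le A$ for a deterministic constant $A$, uniformly in $M_0\ge1$. For $j\notin S_0$, let $\psi_t=\max_i|w_{ij}(t)|$. By (1),

$$
\psi_{t+1}\le\psi_t+|e_j(t)|\,\psi_t^{d-1}.
$$

In a small enough neighborhood, $A(2\psi_0)^{d-1}\le\psi_0$, and induction gives $\psi_t\le2\psi_0$ for all $t$. Since $\|z(t)\|\to\infty$, we get $u_j(t)\to0$. Thus $S\subseteq S_0$.

Next we show that no frequency is lost. Choose $0<p<p'<\|y_{S_0}\|$ such that $[p,\|y_{S_0}\|)$ is disjoint from $\mathcal V$, and take $\varepsilon$ as in the barrier property. On $\{T\le t_0\}$ we have $\gamma_t\le\bar\gamma_t$, where

$$
\bar\gamma_t=\frac\eta{M_0}\quad(t<t_0),\qquad \bar\gamma_t=\min\Big\{\frac\eta{M_0},\frac2{\beta\sigma^2\sqrt t}\Big\}\quad(t\ge t_0).
$$

For large $M_0$, all increments of $\rho$ are at most $\varepsilon$. By Lemma 3, the probability that $T\le t_0$ and some $E_t(\varepsilon)$ fails is at most $2\sum_t\exp(-c\varepsilon^2/\bar\gamma_t)$. By dominated convergence, this is below $\delta/2$ for large $M_0$.

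In a small neighborhood $\rho_0>p'$. So with probability at least $1-\delta$, we have both $S\subseteq S_0$ and, by the barrier property, $\rho_\infty\ge p$. Since $\rho_\infty\in\mathcal V$, this gives $\|y_S\|\ge\|y_{S_0}\|$, which forces $S=S_0$. This proves part 3. ∎

### A.5 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Suppose that $D_t\le D_0$. Since $M_t\ge M_0$, we have $q_{ij}\le M_t+D_t\le KM_t$. For $d\ge2$, the bound (4) and Assumption 2 then give

$$
|e_j|^2\prod_{k\ne i,l}q_{kj}\le\big(B^2\chi(mK)^{d/2}\gamma_t\big)^2\le\tfrac14.
$$

By (3), $D_{t+1}\le D_t$, so these bounds hold at all times. For $d=1$, $D$ is identically zero. Together with (4), we obtain $\|z\|\asymp M^{d/2}$.

By (1), $\|w^+-w\|\le C\gamma_t\sqrt M$. Since $\gamma_t\le C$ and $z$ is a homogeneous polynomial of degree $d$, it follows that $\|z^+-z\|\le C\gamma_t\|z\|$. This also bounds $\|u^+-u\|$.

Finally, $Q=\sum_jq_{1j}$ lies between $M$ and $mKM$. By (2) and (4), $0\le Q^+-Q\le C\eta_t^2/M$, and so $(Q^+)^2-Q^2\le C\eta_t^2$. Summing gives $M_t^2\le Q_0^2+C\eta^2(t+1)^{1-2\alpha}$, which is the lower bound on $\gamma_t$. ∎

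*Proof of Lemma 3.* The points $w/\sqrt M$ lie in the compact set $\{M=1,\ q_{ij}\le K\}$, on which $z\ne0$. The map $w\mapsto u$ is homogeneous of degree zero. Hence its first and second derivatives are $O(M^{-1/2})$ and $O(M^{-1})$ within distance $c\sqrt M$ of each iterate.

Let $J$ be the Jacobian of this map, so that $\nabla\rho=J^\top y$ and $w^+-w=\eta_taJ^\top(y+\xi)$. Taylor's theorem gives

$$
\rho_{t+1}-\rho_t=a_tg_t+\eta_ta_t\langle J\nabla\rho,\xi\rangle+O(\gamma_t^2),\qquad g_{t+1}-g_t=O(\delta_t).
$$

This argument needs $\gamma_t$ to be below a small constant. Otherwise the same estimates hold because all terms are bounded.

Combining these estimates with the update (1) for $a$ yields (8), with

$$
v_t=\eta_ta_tJ\nabla\rho+g_tu.
$$

We have $\|v_t\|\le C\gamma_t$. The range of $J$ is orthogonal to $u$, so $\|v_t\|\ge g_t$.

The martingale differences $N_s=\langle v_s,\xi(s)\rangle$ satisfy $|N_s|\le C_1\gamma_s$. For $\mathcal F_t$-measurable $\vartheta$, Hoeffding's lemma shows that

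$$
\exp\Big(\vartheta\sum_{s=t}^{t'-1}N_s-\tfrac12\vartheta^2C_1^2\sum_{s=t}^{t'-1}\gamma_s^2\Big)
$$

is a supermartingale in $t'$. Take $\vartheta=\pm\varepsilon/(C_1^2\gamma_t)$, use $\gamma_s\le\gamma_t$, and apply the maximal inequality for nonnegative supermartingales. With conditional probability at least $1-2\exp(-\varepsilon^2/(2C_1^2\gamma_t))$,

$$
\Big|\sum_{s=t}^{t'-1}N_s\Big|\le\frac\varepsilon2\Big(1+\sum_{s=t}^{t'-1}\gamma_s\Big)\qquad\text{for all }t'\ge t.
$$

For $s\ge t$ we also have $|R_s-\rho_s|\le C\gamma_t$ and $\delta_s\le\gamma_t\gamma_s+\gamma_s-\gamma_{s+1}$. When we sum (8), the remaining errors therefore total at most $C\gamma_t(1+\sum_s\gamma_s)$. For $\gamma_t\le c\varepsilon$, this gives $E_t(\varepsilon)$. ∎

## B Proof of Theorem 2

Let $d_0$ be the least integer above $d_*$. By enlarging $C$, we may assume $d\ge d_0$. Relabel the frequencies so that $j_*=1$. Let $\mu$ and $\nu$ be the smallest and largest of the initial values $q_{ij}(0)$, and set

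$$
\kappa=\max_{j\ne1}\frac{|P_j(0)|}{|P_1(0)|},\qquad H=\sum_{t\ge0}\eta_t\min\big\{1,(m\nu/M_t)^{d/2}\big\}.
$$

We first show that the conclusion holds on every path with

$$
4mB^2\chi\,\kappa H\le\frac\mu{4d}\qquad\text{and}\qquad4\chi\kappa\le\frac1d. \tag{13}
$$

Let $A_t=\sum_{s<t}\sum_{j\ne1}|h_j(s)|$, and suppose that $A_t\le\mu/(4d)$. Since $|\operatorname{Re}h_1|\le\sum_{j\ne1}|h_j|$, equation (2) gives, for all $i,j$ and all $s\le t$,

$$
q_{ij}(s)\ge q_{ij}(0)-2A_t\ge\Big(1-\frac1{2d}\Big)q_{ij}(0).
$$

For $j\ne1$ and $s<t$, the last term of the update in (2) is then $|h_j|^2/q_{ij}\le|h_j|$. Hence, for $j\ne1$ and $s\le t$,

$$
q_{ij}(s)\le q_{ij}(0)+3A_t\le\Big(1+\frac1d\Big)q_{ij}(0).
$$

Multiplying over the layers gives $|P_1(s)|\ge|P_1(0)|/2$ and $|P_j(s)|\le2\kappa|P_1(0)|$ for $j\ne1$. Now use $|u_j|\le\chi|P_j|/\max_k|P_k|$, the bound (4), and $|P_1(0)|\le\nu^{d/2}$ to obtain

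$$
|u_j(s)|\le4\chi\kappa\,\min\big\{1,(m\nu/M_s)^{d/2}\big\},\qquad j\ne1,\ s\le t. \tag{14}
$$

Since $|h_j(s)|\le\eta_sB^2|u_j(s)|$, it follows from (13) that $A_{t+1}\le\mu/(4d)$. By induction, (14) holds at all times. As $M_t\to\infty$ almost surely, it implies both claims of the theorem.

It remains to bound the probability of (13). The $q_{ij}(0)$ are i.i.d. exponential variables. By a union bound and Lemma 1, with probability at least $1-C/d$,

$$
\mu\ge d^{-2},\qquad \nu\le d^2,\qquad T\le\lceil db^{-4}\rceil.
$$

Let $\theta_0>1$ be the value of $\theta$ at depth $d_0$. Since $\min\{1,v^{d/2}\}\le v^{d_0/2}$ for $v\ge0$, the bound (6) shows that on this event

$$
H\le\eta T+\eta\Big(\frac{2m\nu}{\eta\beta\sigma^2}\Big)^{d_0/2}\sum_{t\ge1}t^{-\theta_0}\le e^{C\Lambda}.
$$

So (13) holds as soon as $\kappa\le e^{-C'\Lambda}$.

Finally, return to the original labels. For fixed $j\ne k$, the variable $\log|P_j(0)/P_k(0)|$ is a sum of $d$ i.i.d. centered variables with positive variance and finite third moment. By the Berry–Esseen theorem, it lies in $[-C'\Lambda,C'\Lambda]$ with probability at most $C\Lambda/\sqrt d$. A union bound over all pairs completes the proof. ∎

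## C Proof of Lemma 1

Let $\mu_j=\min_iq_{ij}$. If $h_j\ne0$, all $q_{ij}$ are positive and the last term of the update in (2) equals $|h_j|^2/q_{ij}$. Since $(q+|h_j|^2/q)^2\ge q^2+2|h_j|^2$,

$$
\mu_j^+\ge\sqrt{\mu_j^2+2|h_j|^2}+2\operatorname{Re}h_j.
$$

This also holds if $h_j=0$. When we sum over $j$, the terms $\operatorname{Re}h_j$ cancel, and the triangle inequality in $\mathbb R^2$ gives

$$
(M^+)^2\ge M^2+2\Big(\sum_j|h_j|\Big)^2\ge M^2+2\|h\|^2.
$$

Next, set $Y_t=\|h(t)\|^2/(\eta_t^2B^4)\in[0,1]$. We have $\operatorname{Im}(r_j\bar u_j)=\operatorname{Im}((y_j+\xi_j)\bar u_j)$, whose variance given $\mathcal F_t$ is at least $\sigma^2|u_j|^2$. Summing over $j$ gives $\mathbb E[Y_t\mid\mathcal F_t]\ge a_t^2\sigma^2/B^4$. By (1), $\mathbb E[a_t^2\mid\mathcal F_{t-1}]\ge\beta^2\sigma^2$. Therefore $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge b$.

Apply Azuma's inequality to $Y_1,Y_3,Y_5,\dots$ with the filtration $(\mathcal F_{2k})_k$. For $t\ge2$ there are at least $t/3$ odd indices below $t$, so

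$$
\mathbb P\Big(\sum_{s<t}Y_s<\frac{bt}6\Big)\le e^{-b^2t/24}.
$$

Let $T\ge2$ be the least integer such that $\sum_{s<t}Y_s\ge bt/6$ for all $t\ge T$. Summing the last bound gives $\mathbb P(T>t)\le Cb^{-4}/t$. Since $\eta_s\ge\eta t^{-\alpha}$ for $s<t$, we conclude that for $t\ge T$,

$$
M_t^2\ge2\eta^2t^{-2\alpha}B^4\cdot\frac{bt}6=\tfrac13\,\eta^2\beta^2\sigma^4\,t^{1-2\alpha}.
$$

This implies (6). ∎
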